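\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A short proof of Pruss's representation of single-event scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Pruss's integral representation of proper single-event scoring rules is proved, with exact endpoint
conditions, by passing to odds and comparing Riemann sums.
\end{abstract}
\sloppy

\maketitle

Suppose that a forecaster who assigns probability $q$ to an event earns $T(q)$ if the event happens and
$F(q)$ if it does not, where $T,F:[0,1]\to[-\infty,\infty)$. Call $(T,F)$ \emph{proper} if both functions
are finite on $(0,1)$ and
\begin{equation}\label{eq:proper}
	pT(p)+(1-p)F(p)\ge pT(q)+(1-p)F(q)
\end{equation}
whenever $p,q\in[0,1]$, with $0\cdot(-\infty)$ read as $0$~\cite{GR}.\footnote{The definition
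in~\cite{Pruss} asks for negative values, though the theorem there does not. Since \eqref{eq:proper} gives
$T\le T(1)$ and $F\le F(0)$, the two conventions differ only by additive constants. The examples below all
have negative values.}

Proper rules have classical descriptions in terms of convex functions~\cite{Savage,GR} and of
measures~\cite{Schervish}, and in the differentiable case $T'$ determines $F'$~\cite{SAM}.
Pruss~\cite{Pruss} recently expressed $F$ as an integral involving $T$, with no continuity assumed. To
establish propriety, he checks step functions and then combines them by means of level sets and Tonelli's
theorem. For the converse, he uses the convex representation, the absolute continuity of convex functions
and a differential equation.

This note obtains both directions from one observation: written in terms of odds, propriety says that the
increments of a certain function lie between the lower and upper Riemann sums of $T$. Nothing beyond the
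Riemann integral is used. The integral is improper at $0$ when $T(0)=-\infty$.

\begin{thm}[Pruss, with the endpoint conditions amended]\label{thm:repr}
Suppose $T:[0,1]\to[-\infty,\infty)$ is non-decreasing, with finite values on $(0,1)$. For $0\le x<1$ put
$$
	K(x)=-\frac{xT(x)}{1-x}+\int_{1/2}^x\frac{T(u)}{(1-u)^2}\,du.
$$
Then $K(1-)=\lim_{x\to1-}K(x)$ exists in $[-\infty,\infty)$. Given $F:[0,1]\to[-\infty,\infty)$, the pair
$(T,F)$ is proper if and only if there is a real $C$ such that:
\begin{enumerate}
\item[(a)] $F(x)=C+K(x)$ at every $x<1$ where $T(x)$ is finite;
\item[(b)] $F(0)\ge C+K(0)$ if $T(0)=-\infty$;
\item[(c)] $F(1)\le C+K(1-)$ if $T$ is continuous at $1$, and $F(1)=-\infty$ if it is not.
\end{enumerate}
\end{thm}

Pruss writes the inequality in (c) as $F(1)=F(1-)-c$ with $c\ge0$. Here $c=\infty$ must be allowed, as is
shown by the proper rule with $T=-1$ everywhere, $F=-1$ on $[0,1)$ and $F(1)=-\infty$. So understood,
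\cite[Theorem~1]{Pruss} is the same as Theorem~\ref{thm:repr} when $T(0)$ is finite.

When $T(0)=-\infty$, the statement in~\cite{Pruss} has equality in (b), and two amendments are forced. First,
equality is sufficient but not necessary. The logarithmic rule $T(x)=\log x-2$, $F(x)=\log(1-x)-2$ stays
proper if $F(0)$ alone is raised to $-1$, since the right side of \eqref{eq:proper} is $-\infty$ for $q=0<p$.
Second, $K(0)$ can be $+\infty$, as it is for $T(x)=-1/x$. The formula then does not define a scoring rule
(the right side of \eqref{eq:proper} would be $-\infty+\infty$ for $q=0<p<1$), and (b) shows that no $F$ makes
$(T,F)$ proper. Apart from these two points, Theorem~\ref{thm:repr} contains all that Pruss's theorem asserts.

As in~\cite{Pruss}, exchanging the event with its complement gives a dual statement.

\begin{cor}
Suppose $F:[0,1]\to[-\infty,\infty)$ is non-increasing, with finite values on $(0,1)$. For $0<x\le1$ put
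$$
	L(x)=-\frac{(1-x)F(x)}{x}+\int_x^{1/2}\frac{F(u)}{u^2}\,du.
$$
Then $L(0+)$ exists in $[-\infty,\infty)$. Given $T:[0,1]\to[-\infty,\infty)$, the pair $(T,F)$ is proper if
and only if there is a real $C$ such that:
\begin{enumerate}
\item[(a)] $T(x)=C+L(x)$ at every $x>0$ where $F(x)$ is finite;
\item[(b)] $T(1)\ge C+L(1)$ if $F(1)=-\infty$;
\item[(c)] $T(0)\le C+L(0+)$ if $F$ is continuous at $0$, and $T(0)=-\infty$ if it is not.
\end{enumerate}
\end{cor}

The conditions of Theorem~\ref{thm:repr} can be met just when $K(0)<\infty$. This supplies an integrability
hypothesis that is needed in \cite[Corollary~2]{Pruss}.

\begin{cor}
A function $T$ as in Theorem~\ref{thm:repr} belongs to some proper pair $(T,F)$ if and only if
$\int_0^{1/2}T(u)\,du>-\infty$.
\end{cor}

For the proof, fix $T$ as in the theorem and let $I=\{x\in[0,1):T(x)>-\infty\}$, which is either $[0,1)$ or
$(0,1)$. Write $r(x)=x/(1-x)$ for the odds. Since $r'(x)=(1-x)^{-2}$, we have
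$$
	K=J-rT,\qquad\text{where}\quad J(x)=\int_{1/2}^xT(u)r'(u)\,du.
$$
At $p=1$, inequality \eqref{eq:proper} holds because $T$ is non-decreasing. For $p<1$, division by $1-p$
turns it into
\begin{equation}\label{eq:odds}
	r(p)T(p)+F(p)\ge r(p)T(q)+F(q).
\end{equation}

This is the truth-telling constraint for a bidder with value $r(p)$ who, on reporting $r(q)$, receives the
quantity $T(q)$ and pays $-F(q)$. The next lemma is therefore Myerson's payment formula~\cite{Myerson} in
other coordinates. The connection between scoring rules and mechanisms is known~\cite{FKKV,FK}, and proofs of
the payment formula by convex analysis and by differentiation can be found in~\cite{FK} and~\cite{AH},
respectively. We prove the lemma directly.\footnote{The ingredients are not new. The two-sided estimate
\eqref{eq:sandwich} is standard in auction theory \cite[Lecture~3]{Roughgarden}, and summing such estimates
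along a partition is a classical way to recover a convex function from its subgradients; compare
\cite[\S24]{Rockafellar}. What is offered here is their application to Pruss's theorem by way of the odds,
together with the treatment of the endpoints.}

\begin{lem}\label{lem:main}
A real-valued function $F$ on $I$ satisfies \eqref{eq:odds} for all $p,q\in I$ if and only if $F-K$ is
constant on $I$.
\end{lem}

\begin{proof}
Put $V=rT+F$, so that $F-K=V-J$. For $x<y$ in $I$, the two instances of \eqref{eq:odds} with
$\{p,q\}=\{x,y\}$ say exactly that
\begin{equation}\label{eq:sandwich}
	T(x)\bigl(r(y)-r(x)\bigr)\le V(y)-V(x)\le T(y)\bigl(r(y)-r(x)\bigr).
\end{equation}
The increment $J(y)-J(x)$ obeys these bounds, since $T(x)\le T(u)\le T(y)$ on $[x,y]$. Hence
\eqref{eq:sandwich} holds if $V-J$ is constant.

Conversely, suppose \eqref{eq:sandwich} holds for all $x<y$ in $I$. Cut $[x,y]$ into $n$ intervals over which
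$r$ has equal increments, and add up the bounds for these intervals. Then $V(y)-V(x)$ and $J(y)-J(x)$ lie
between the same lower and upper sums, whose difference telescopes to
$$
	\frac{r(y)-r(x)}{n}\,\bigl(T(y)-T(x)\bigr).
$$
As $n$ is arbitrary, the two increments are equal, and $V-J$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repr}]
By the lemma, $K$ satisfies \eqref{eq:odds} on $I$, so $K(p)-K(q)\ge r(p)(T(q)-T(p))\ge0$ for $p<q$ in $I$.
Thus $K(1-)$ exists in $[-\infty,\infty)$.

If $(T,F)$ is proper, then $F(0)\ge F(1/2)$, so $F$ is finite on $I$ and the lemma gives (a). In both
directions we may therefore assume (a), and after subtracting a constant from $F$ we may take $C=0$. By the
lemma, \eqref{eq:odds} then holds for $p,q\in I$, and only the endpoints are left.

Suppose $T(0)=-\infty$, so that $0\notin I$. For $q=0$, inequality \eqref{eq:odds} is automatic: its two
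sides agree if $p=0$, and its right side is $-\infty$ if $p>0$. The instances with $p=0$ and $q\in I$ say that
$F(0)\ge\sup_I K$. This supremum is $K(0)$, because
$$
	J(q)-r(q)T(1)\le K(q)\le J(q)-\int_0^qT(u)r'(u)\,du=K(0)
$$
by the monotonicity of $T$, and the left side tends to $J(0)=K(0)$ as $q\to0+$, even if $K(0)=+\infty$. So,
whatever the value of $T(0)$, condition (b) holds if and only if \eqref{eq:odds} holds for all $p,q<1$.

Assuming this to be so, we show that the instances with $q=1$ are equivalent to (c). For $0<p<1$ they give
$$
	F(1)\le K(p)-r(p)\bigl(T(1)-T(p)\bigr)\le K(p).
$$
Let $p\to1-$. We get $F(1)\le K(1-)$, and if $T$ jumps at $1$ then the middle expression tends to $-\infty$,
so that $F(1)=-\infty$. This is (c). Conversely, assume (c). If $F(1)=-\infty$, then \eqref{eq:odds} is
trivial at $q=1$. Otherwise $T(1)=T(1-)$ and $F(1)\le F(1-)$, and the case $q=1$ follows on letting $q\to1-$
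in \eqref{eq:odds}.
\end{proof}

\end{document}
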